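# A Short Proof of the Oracle Property under the Function-on-Scalar Linear Model with Covariate Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun and Yi (2026) fit a function-on-scalar regression with error-prone covariates by minimizing a debiased spline loss with a group penalty. We give a short proof of their convergence rates, selection consistency and pointwise normal limit. We assume a fixed number of covariates, undersmoothed splines on a regular design, and a penalty with a flat tail, such as SCAD or MCP. These conditions are stated here in full and have not been checked against the supplement of that paper. One inequality, centered at an explicit oracle estimator, gives the rates and the selection result. At a fixed time point, the oracle estimator is a classical errors-in-variables estimator with a scalar response. Under the order conditions of Sun and Yi, it has the stated normal limit if and only if the smoothed error satisfies a Lindeberg condition. Bounded error moments of order $2q$ suffice, where $q$ is the order of spline approximation, and no lower order suffices in general.

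*Key words and phrases:* function-on-scalar regression, Lindeberg condition, measurement error, oracle property, variable selection.

## 1. Introduction

Function-on-scalar regression relates a random curve to a vector of covariates. When some covariates are irrelevant, they can be removed by a group version of the SCAD penalty (Fan and Li, 2001) or the MCP (Zhang, 2010). Wang et al. (2007) and Chen et al. (2016) developed such procedures for accurately measured covariates. For a scalar response, Liang and Li (2009) combined penalization with a correction for measurement error. Sun and Yi (2026) brought the two lines of work together. Their Theorem 1 gives convergence rates, and their Theorem 2 gives selection consistency and a normal limit.

The estimator has a growing number of parameters, a nonconvex criterion and a variance formula involving several Kronecker products. In this paper we show that these features need little work. First, the corrected loss is an exact quadratic whose only random matrix is $p\times p$. Expanding it at the oracle estimator gives one inequality, from which the rates and the selection result follow without differentiating the penalty. Second, spline smoothing commutes with the measurement error correction. The limit theorem therefore reduces to a scalar regression, and the variance formula is the variance of three uncorrelated terms.

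The ingredients have precedents. Identifying a penalized estimator with the oracle estimator is the approach of Kim et al. (2008) and Zhang and Zhang (2012), and of Huang et al. (2012) for groups. The corrected least squares estimator is classical (Fuller, 1987). Fitting at each time point and then smoothing is the two-step method of Fan and Zhang (2000). Our bound on the smoothing weights uses the band matrix argument of Demko et al. (1984); see Huang (2003) for such bounds in spline regression.

Two points of scope should be made plain. Sun and Yi place their Assumptions A–E and their proofs in an online supplement that was not available to us. We prove their conclusions, with the same rates, tuning conditions and variance, under Conditions 1–4 below. We cannot certify that Assumptions A–E imply these conditions, nor compare the two proofs line by line. In addition, our normal limit carries a Lindeberg condition that is not displayed in their Theorem 2. We prove that it is necessary under the remaining hypotheses, so it excludes no case in which the limit holds.

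Section 2 describes the model, Section 3 states the results, and Section 4 concludes. All proofs are in the appended supplementary material, where Sections S1 and S2 contain the whole proof of Theorems 1 and 2.

## 2. Function-on-Scalar Model

### 2.1 Model and Notation

Let $\mathcal T$ be a compact interval and let $p$ be fixed. For $i=1,\dots,n$, suppose that
$$
Y_i(t)=\beta(t)^\top X_i+\varepsilon_i(t),\qquad X_i^*=X_i+U_i ,
$$
where $\beta=(\beta_1,\dots,\beta_p)^\top$. We observe $X_i^*$ and the values of $Y_i$ on a deterministic grid $t_1,\dots,t_m$. The matrix $\Sigma=\mathrm{Cov}(U_i)$ is known and may be singular. The active set is $I=\{1,\dots,s\}$, and $\beta_j\equiv0$ for $j\in J_0=\{s+1,\dots,p\}$. A subscript $I$ denotes the corresponding subvector or principal submatrix.

Let $\phi=(\phi_1,\dots,\phi_{M+d})^\top$ be the B-splines of fixed degree $d$ on $M$ knot intervals, and let $\Phi$ be the matrix with rows $\phi(t_l)^\top$. The B-splines are nonnegative and sum to one. Each is supported on at most $d+1$ knot intervals, and at any point at most $d+1$ consecutive ones are nonzero (de Boor, 1978).

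### 2.2 Measurement Error and Variable Selection

Identify $b=(b_1^\top,\dots,b_p^\top)^\top$ with the spline $f=(f_1,\dots,f_p)^\top$, where $f_j=b_j^\top\phi$. The criterion of Sun and Yi is
$$
Q_n(b)=\frac12\sum_{i=1}^n\sum_{l=1}^m\Big[\{Y_i(t_l)-f(t_l)^\top X_i^*\}^2-f(t_l)^\top\Sigma f(t_l)\Big]+nm\sum_{j=1}^pP_\lambda(\|b_j\|).
$$
A local minimizer $\hat b$ gives the estimators $\hat\beta_j=\hat b_j^\top\phi$. The quantities $m$, $M$ and $\lambda$ depend on $n$, and all limits are taken as $n\to\infty$.

## 3. Theoretical Properties

We use the following conditions.

**Condition 1.** The triples $(X_i,U_i,\varepsilon_i)$ are i.i.d., with a law not depending on $n$. Their three components are centered and mutually independent. The matrix $\Sigma_X=\mathrm{Cov}(X_i)$ is finite and positive definite, $E\|U_i\|^4<\infty$, and $\sup_tE\varepsilon_i^2(t)<\infty$.

**Condition 2.** For $j\in I$, $\beta_j$ is continuous and not identically zero. For some $q\ge1$ there are splines $\beta_{0j}=b_{0j}^\top\phi$, with $b_{0j}=0$ for $j\in J_0$, such that $\max_j\|\beta_j-\beta_{0j}\|_{L_\infty}=O(M^{-q})$. Moreover, $n=O(M^{2q})$.

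**Condition 3.** The largest knot spacing is $O(1/M)$. The eigenvalues of $(M/m)\Phi^\top\Phi$ lie in a fixed interval $[c_1,c_2]$ with $c_1>0$.

**Condition 4.** The penalty $P_\lambda$ is continuous and nonnegative, with $P_\lambda(0)=0$. For fixed $a,c_0>0$, it is constant on $[a\lambda,\infty)$, and $P_\lambda(v)\ge c_0\lambda v$ on a right neighborhood of $0$ that may depend on $\lambda$.

The approximation in Condition 2 exists when $\beta_j\in C^q$ and $q\le d+1$ (de Boor, 1978, Chapter XII). The target $b_0$ may be any vector satisfying that condition. Condition 3 holds for equally spaced knots and grid points when $M/m\to0$ (Zhou et al., 1998). SCAD and MCP satisfy Condition 4.

**Theorem 1.** *Assume Conditions 1–4 and $\lambda\to0$. There is an estimator $\hat b$ that is a local minimizer of $Q_n$ with probability tending to 1 and satisfies*
$$
\|\hat b-b_0\|=O_p(\sqrt{M/n}).
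$$
*For $j=1,\dots,p$,*
$$
\|\hat\beta_j-\beta_j\|_{L_\infty}=O_p(\sqrt{M/n}),\qquad \|\hat\beta_j-\beta_j\|_{L_2}=O_p(n^{-1/2}).
$$

For the limiting distribution, fix $t\in\mathcal T$. Let $\Sigma_\varepsilon$ be the covariance matrix of $(\varepsilon_i(t_1),\dots,\varepsilon_i(t_m))^\top$, and define
$$
w=\Phi(\Phi^\top\Phi)^{-1}\phi(t),\qquad e_i=\sum_{l=1}^m w_l\varepsilon_i(t_l),\qquad \theta=\beta_{0,I}(t),\qquad \tau^2=w^\top\Sigma_\varepsilon w+\theta^\top\Sigma_I\theta .
$$
Let $\Omega=\{\mathrm{Cov}(X_{Ii})\}^{-1}$ have columns $\Omega_j$. Put $\tilde\Omega=\Omega\Sigma_I\Omega$ and $\Gamma=\mathrm{Cov}\{\mathrm{vec}(U_{Ii}U_{Ii}^\top)\}$. For $j\in I$, set
$$
n\sigma_j^2(t)=(\Omega_{jj}+\tilde\Omega_{jj})\,w^\top\Sigma_\varepsilon w+\Omega_{jj}\,\theta^\top\Sigma_I\theta+(\Omega_j\otimes\theta)^\top\Gamma(\Omega_j\otimes\theta). \tag{3.1}
$$
Substituting for $w$ and $\theta$ gives formula (5.25) in the accepted version of Sun and Yi (2026). We write $\rho_{\min}$ for the smallest eigenvalue.

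**Theorem 2.** *Assume Conditions 1–4, $\lambda\to0$ and $\lambda\sqrt n\to\infty$. The estimator constructed for Theorem 1 has the following properties.*

*(i) With probability tending to 1, $\hat b_j=0$ for all $j\in J_0$ and $\hat b_j\ne0$ for all $j\in I$.*

*(ii) Suppose that $\rho_{\min}(\Sigma_\varepsilon)\ge c_3\xi_m$ for a constant $c_3>0$, where*
$$
\frac{n\xi_m}{m}\to\infty,\qquad \frac{M^{2q}\xi_m}{nm}\to\infty. \tag{3.2}
$$
*Then, for $t\in\mathcal T$ and $j\in I$,*
$$
\frac{\hat\beta_j(t)-\beta_j(t)}{\sigma_j(t)}\xrightarrow{d}N(0,1)
$$
*if and only if*
$$
\tau^{-2}E\big[e_1^2\,1\{|e_1|>\eta\sqrt n\,\tau\}\big]\to0\quad\text{for every }\eta>0. \tag{L}
$$

Condition (L) follows from ordinary moment assumptions.

**Proposition 1.** *In the setting of Theorem 2(ii), (L) holds in either of these cases:*

*(a) $\sup_{u\in\mathcal T}E|\varepsilon_1(u)|^{2q}<\infty$;*

*(b) $\{\varepsilon_1^2(u):u\in\mathcal T\}$ is uniformly integrable and $\liminf\tau>0$. The latter holds whenever $\Sigma_I\beta_I(t)\ne0$.*

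Case (a) includes all Gaussian and all bounded error processes. The uniform integrability in (b) holds for identically distributed white noise, and whenever a moment of order greater than two is bounded. We close with three remarks, which are proved in Section S4.

**Remark 1.** Theorem 2(i) is false for an arbitrary local minimizer having the rates of Theorem 1, so it must refer to a particular one. Suppose in addition that $c\lambda\min(v,\lambda)\le P_\lambda(v)\le C\lambda^2$ for fixed $c,C>0$, as holds for SCAD and MCP. Then our $\hat b$ in Theorem 2 is the unique global minimizer of $Q_n$ with probability tending to 1.

**Remark 2.** The order $2q$ in Proposition 1(a) is sharp. If $2\le r<2q$, the normal limit can fail although all hypotheses of Theorem 2(ii) hold and $\sup_uE|\varepsilon_1(u)|^r<\infty$.

**Remark 3.** The flat tail can be relaxed. Suppose instead that $P_\lambda$ has Lipschitz constant $\alpha_n=O\{(nM)^{-1/2}\}$ on $[r_n,\infty)$, where $r_n=o(\sqrt M)$. Theorems 1 and 2(i) remain valid. So does Theorem 2(ii), provided that $M\alpha_n=o\{\sigma_j(t)\}$.

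## 4. Discussion

The proof rests on two features of the model: the corrected loss is quadratic, and all subjects share one grid. Together they separate the covariate matrix from the spline smoother. Subject-specific grids would remove this separation, and a diverging $p$ would require concentration bounds in place of the law of large numbers. We do not treat either extension.

## Supplementary Material

Below, $c$ and $C$ are positive constants not depending on $n$, and "with high probability" means with probability tending to 1.

### S1. A Basic Inequality

For scalar or vector functions on the grid, put $\langle f,g\rangle=m^{-1}\sum_lf(t_l)^\top g(t_l)$ and $\|f\|_m^2=\langle f,f\rangle$. Let $\Pi$ be the orthogonal projection onto the splines, applied to each coordinate. For $f_j=b_j^\top\phi$,
$$
\frac{c\|b_j\|}{\sqrt M}\le\|f_j\|_m\le\frac{C\|b_j\|}{\sqrt M},\qquad
\|f_j\|_{L_2}\le\frac{C\|b_j\|}{\sqrt M},\qquad
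\|f_j\|_{L_\infty}\le\|b_j\|. \tag{S.1}
$$
The first pair of bounds is Condition 3. The others follow from Jensen's inequality $f_j^2\le\sum_kb_{jk}^2\phi_k$ and from $\int\phi_k\le C/M$.

Define
$$
S=\frac1n\sum_iX_i^*X_i^{*\top}-\Sigma,\qquad y=\frac1n\sum_iX_i^*Y_i .
$$
Up to a term not involving $b$,
$$
\frac{Q_n(b)}{nm}=\frac12\langle f,Sf\rangle-\langle f,y\rangle+\sum_jP_\lambda(\|b_j\|). \tag{S.2}
$$
By the law of large numbers, $S\to\Sigma_X$ in probability. Hence, with high probability, $\rho_{\min}(S)\ge\kappa:=\rho_{\min}(\Sigma_X)/2$.

Substituting the model into $R:=y-S\beta_0$ gives
$$
R=\frac1n\sum_i\big\{X_i^*\varepsilon_i-(X_i^*U_i^\top-\Sigma)\beta_0\big\}+\Big(\frac1n\sum_iX_i^*X_i^\top\Big)(\beta-\beta_0). \tag{S.3}
$$
At each time point, the terms in braces are i.i.d. and centered, with uniformly bounded second moments. Their average therefore has $E\|\cdot\|_m^2\le C/n$. The last term is uniformly $O_p(M^{-q})$. Thus $\|R\|_m=O_p(n^{-1/2})$.

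Define the oracle spline $f^\circ$, with coefficient vector $b^\circ$, by
$$
f_I^\circ=S_I^{-1}\Pi y_I,\qquad f_j^\circ=0\quad(j\in J_0).
$$
Because $\beta_0$ is a spline whose inactive coordinates vanish,
$$
f_I^\circ-\beta_{0,I}=S_I^{-1}\Pi R_I,\qquad\text{so}\qquad\|f^\circ-\beta_0\|_m=O_p(n^{-1/2}). \tag{S.4}
$$
Put $g=\Pi y-Sf^\circ=\Pi R-S(f^\circ-\beta_0)$. Then $g_I=0$ and $\gamma:=\|g\|_m=O_p(n^{-1/2})$.

Finally, let
$$
\mathcal A=\{b:\|b_j\|\ge a\lambda\text{ for all }j\in I\}.
$$
For $j\in I$ and large $n$, (S.1) gives $\|b_{0j}\|\ge c\sqrt M\|\beta_{0j}\|_{L_2}\ge c'\sqrt M$. Since $\lambda\to0$, any random point within $o_p(\sqrt M)$ of $b_0$ is interior to $\mathcal A$ with high probability. By (S.1) and (S.4), this applies to $b^\circ$.

**Lemma 1.** *Assume Conditions 1–4 and $\lambda\to0$. With high probability, every $b\in\mathcal A$ satisfies, with $h=f-f^\circ$,*
$$
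\frac{Q_n(b)-Q_n(b^\circ)}{nm}\ge\frac\kappa2\|h\|_m^2+\sum_{j\in J_0}\big\{P_\lambda(\|b_j\|)-\gamma\|h_j\|_m\big\}. \tag{S.5}
$$

*Proof.* The quadratic part of (S.2) changes by exactly $\frac12\langle h,Sh\rangle-\langle h,g\rangle$. Use $g_I=0$ and the Cauchy–Schwarz inequality. The active penalties cancel because $b$ and $b^\circ$ both lie in $\mathcal A$. ∎

### S2. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Since $P_\lambda\ge0$, (S.5) shows that
$$
b\in\mathcal A\ \text{ and }\ Q_n(b)\le Q_n(b^\circ)\quad\Longrightarrow\quad\|h\|_m\le2\sqrt p\,\gamma/\kappa. \tag{S.6}
$$
So $Q_n$ attains its minimum over the closed set $\mathcal A$. By (S.1), (S.4) and (S.6), a minimizer lies within $O_p(\sqrt{M/n})$ of $b_0$. It is therefore interior to $\mathcal A$ with high probability, and hence is a local minimizer of $Q_n$.

Take $\hat b=b^\circ$ if $b^\circ$ is itself a local minimizer, and otherwise take the minimizer just found. In both cases $\|\hat b-b_0\|=O_p(\sqrt{M/n})$. The other two rates follow from (S.1) and $M^{-q}=O(n^{-1/2})$. ∎

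**Proof of Theorem 2(i).** For $j\in J_0$ we have $h_j=b_j^\top\phi$, so $\|h_j\|_m\le C\|b_j\|$. For $b$ close enough to $b^\circ$, the $j$th term of the sum in (S.5) is thus at least $(c_0\lambda-C\gamma)\|b_j\|$. This is nonnegative with high probability, since $\gamma=O_p(n^{-1/2})=o_p(\lambda)$. Hence $b^\circ$ is a strict local minimizer and $\hat b=b^\circ$. Its inactive blocks vanish, and its active blocks have norm greater than $a\lambda$. ∎

**Proof of Theorem 2(ii).** By part (i) we may replace $\hat\beta$ by $f^\circ$. For any grid function $F$, we have $(\Pi F)(t)=\sum_lw_lF(t_l)$. These weights reproduce splines, and in particular $\sum_lw_l=1$. Evaluating (S.4) at $t$ and using (S.3) gives
$$
f^\circ_I(t)-\theta=S_I^{-1}\big\{\bar\zeta+O_p(\|w\|_1M^{-q})\big\}, \tag{S.7}
$$
where $\bar\zeta$ is the average of the i.i.d. vectors
$$
\zeta_i=X_{Ii}^*e_i-X_{Ii}U_{Ii}^\top\theta-(U_{Ii}U_{Ii}^\top-\Sigma_I)\theta .
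$$

*Variance.* The three terms of $\zeta_i$ are centered and uncorrelated, because $e_i$, $X_i$ and $U_i$ are independent and centered. After multiplication by $\Omega_j^\top$, their variances are the three terms of (3.1). Hence
$$
\mathrm{Var}(\Omega_j^\top\zeta_1)=n\sigma_j^2(t)\ge\Omega_{jj}\tau^2 .
$$
Almost surely $U_{I1}$ lies in the range of $\Sigma_I$, so $U_{I1}=\Sigma_I^{1/2}V$ for a vector $V$ with finite fourth moment. The matrix $H=X_{I1}^*V^\top-E(X_{I1}^*V^\top)$ is square integrable and does not depend on $n$, and
$$
\zeta_1=X_{I1}^*e_1-H\Sigma_I^{1/2}\theta,\qquad Ee_1^2\le\tau^2,\qquad\|\Sigma_I^{1/2}\theta\|\le\tau. \tag{S.8}
$$
Therefore $E\|\zeta_1\|^2\le C\tau^2$. It follows that $\sigma_j(t)\asymp\tau/\sqrt n$ and $\bar\zeta=O_p\{\sigma_j(t)\}$.

*Bias.* We have $1\le\|w\|_1\le\sqrt m\|w\|\le C\tau\sqrt{m/\xi_m}$. By the second condition in (3.2), the remainder in (S.7) and the difference $\beta_{0j}(t)-\beta_j(t)$ are both $o_p\{\sigma_j(t)\}$. Since $S_I^{-1}\to\Omega$ in probability,
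$$
\frac{\hat\beta_j(t)-\beta_j(t)}{\sigma_j(t)}=\frac{\Omega_j^\top\bar\zeta}{\sigma_j(t)}+o_p(1). \tag{S.9}
$$

*Limit.* Call a sequence $W_n$ *Lindeberg* if $E[W_n^21\{|W_n|>\eta\sqrt n\}]\to0$ for every $\eta>0$. The Lindeberg–Feller theorem (Kallenberg, 2002, Chapter 5) states that, for centered $W_n$ of variance one, $n^{-1/2}$ times the sum of $n$ independent copies of $W_n$ tends to $N(0,1)$ in law exactly when $W_n$ is Lindeberg. By (S.9), the normal limit therefore holds exactly when $\Omega_j^\top\zeta_1/\tau$ is Lindeberg.

Lindeberg sequences are closed under sums and differences, because
$$
(x+z)^21\{|x+z|>2u\}\le4x^21\{|x|>u\}+4z^21\{|z|>u\}.
$$
In (S.8), the second term divided by $\tau$ is dominated by $\|H\|$, so it can be discarded. What remains is $Ae_1/\tau$, where $A=\Omega_j^\top X_{I1}^*$ has finite positive variance and is independent of $e_1$.

Let $\psi_n(\eta)\le1$ be the left side of (L), and put $\psi_n(\infty)=0$. The Lindeberg expectation for $Ae_1/\tau$ equals $E\{A^2\psi_n(\eta/|A|)\}$. Under (L), it tends to zero by dominated convergence. Conversely, it is at least $\delta^2P(|A|\ge\delta)\psi_n(\eta/\delta)$, and $P(|A|\ge\delta)>0$ for some $\delta>0$. So its convergence to zero for every $\eta$ implies (L). ∎

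### S3. Proof of Proposition 1

We first show that
$$
\|w\|^2\asymp M/m,\qquad\|w\|_1\le C. \tag{S.10}
$$
Let $G=(M/m)\Phi^\top\Phi$. The first claim follows from $\|w\|^2=(M/m)\phi(t)^\top G^{-1}\phi(t)$ and $1/(d+1)\le\|\phi(t)\|^2\le1$. For the second, expand
$$
G^{-1}\phi(t)=c_2^{-1}\sum_{k\ge0}(\mathrm{Id}-G/c_2)^k\phi(t).
$$
Since $G$ has bandwidth $d$, the $k$th vector in the sum has at most $(2k+1)d+1$ nonzero entries. Its Euclidean norm is at most $(1-c_1/c_2)^k$. Hence $\|G^{-1}\phi(t)\|_1\le C$. The nonnegative matrix $(M/m)\Phi$ has column sums $G\mathbf 1$, each at most $(2d+1)c_2$. As $w=(M/m)\Phi G^{-1}\phi(t)$, this proves (S.10).

In case (a), Minkowski's inequality gives $E|e_1|^{2q}\le C$. The left side of (L) is then at most $C\eta^{2-2q}\,n/(n\tau^2)^q$. By (S.10), $\tau^2\ge c\xi_mM/m$, so (3.2) yields
$$
\frac{(n\tau^2)^{2q}}{n^2}\ge c\Big(\frac{n\xi_m}{m}\Big)^{2q-1}\frac{M^{2q}\xi_m}{nm}\to\infty .
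$$
This proves (L).

In case (b), $e_1^2\le\|w\|_1\sum_l|w_l|\varepsilon_1^2(t_l)$ is bounded by a constant times a convex combination of a uniformly integrable family. Thus $e_1^2$ is uniformly integrable, and (L) follows from $\liminf\tau>0$. Finally, $\tau^2\ge\theta^\top\Sigma_I\theta\to\beta_I(t)^\top\Sigma_I\beta_I(t)$, which is positive when $\Sigma_I\beta_I(t)\ne0$. ∎

### S4. Proofs of the Remarks

**Remark 1.** Take $p=2$, $\beta=\beta_0\equiv(1,0)^\top$ and $U_i=0$. Let $\varepsilon_i(t)$ be a standard normal variable that is constant in $t$, and let $\lambda\to0$ with $n^{-1/2}\ll\lambda\ll\sqrt{M/n}$. The unpenalized minimizer is the constant spline given by ordinary least squares. It has the rates of Theorem 1, and its second block has norm of exact order $\sqrt{M/n}$ in probability. With high probability both blocks lie in the flat part of the penalty, so this point is a local minimizer with no zero block.

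Now assume the additional bounds on $P_\lambda$. For arbitrary $b$, (S.5) holds with $C\lambda^2$ subtracted on the right. Thus $Q_n(b)\le Q_n(b^\circ)$ implies $\|h\|_m\le C(\gamma+\lambda)$, which places all such $b$ in $\mathcal A$ with high probability. Then (S.6) gives $\|h\|_m\le\lambda$ with high probability. For $j\in J_0$ it follows that
$$
P_\lambda(\|b_j\|)\ge c\lambda\min(\|b_j\|,\lambda)\ge c'\lambda\|h_j\|_m\ge\gamma\|h_j\|_m .
$$
Now (S.5) forces $h=0$. ∎

**Remark 2.** Take $\mathcal T=[0,1]$, $p=s=1$, $\beta=\beta_0\equiv1$, $U_i=0$, and $X_i=\pm1$ with equal probabilities. Use SCAD with $\lambda=n^{-1/4}$. Choose $\alpha\in(1+1/q-2/r,\,1)$, and set $M=\lceil n^{1/q}\rceil$ and $m=\lceil n^\alpha\rceil$. Use equally spaced knots and equally spaced grids, shifted so that the grids for different $n$ are disjoint.

Let $N(u)$, $u\in\mathcal T$, be independent standard normal variables. Independently, let $D_n=\pm n^{1/r}$ with probability $1/(2n)$ each, and $D_n=0$ otherwise. Define a single error process by $\varepsilon(u)=N(u)+D_n$ on the $n$th grid and $\varepsilon(u)=N(u)$ off all grids. Its $r$th moments are bounded, and the hypotheses of Theorem 2(ii) hold with $\xi_m=1$.

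Here $e_1=\sum_lw_lN(t_l)+D_n$. By (S.10), the Gaussian part has variance $O(n^{1/q-\alpha})=o(n^{2/r-1})$. Hence $\tau^2\sim ED_n^2=n^{2/r-1}$. Given $D_n\ne0$, we have $|e_1|/(\sqrt n\,\tau)\to1$ in probability. This event has probability $1/n$, so the left side of (L) stays away from zero at $\eta=1/2$. By Theorem 2(ii), the normal limit fails. ∎

**Remark 3.** Replace $a\lambda$ by $r_n$ in the definition of $\mathcal A$. Then (S.5) acquires the term $-C\alpha_n\sqrt M\|h\|_m$. Since $\alpha_n\sqrt M=O(n^{-1/2})$, the proof of Theorem 1 is unaffected.

For Theorem 2, let $\hat b$ minimize $Q_n$ over the points of $\mathcal A$ whose inactive blocks vanish. The modified inequality gives $\|\hat b-b^\circ\|\le CM\alpha_n$. So $\hat b$ has the rates of Theorem 1 and is interior to $\mathcal A$ with high probability.

On a small enough neighborhood of $\hat b$, $\|\Pi y-Sf\|_m=O_p(n^{-1/2})$ uniformly. Given $b$ near $\hat b$, let $b'$ be $b$ with its inactive blocks set to zero. Expanding (S.2) at $b'$ gives, with high probability,
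$$
\frac{Q_n(b)-Q_n(b')}{nm}\ge\{c_0\lambda-O_p(n^{-1/2})\}\sum_{j\in J_0}\|b_j\|\ge0 .
$$
Since $Q_n(b')\ge Q_n(\hat b)$, the point $\hat b$ is a local minimizer. Finally, $|\hat\beta_j(t)-f_j^\circ(t)|\le CM\alpha_n$, so (S.9) persists when $M\alpha_n=o\{\sigma_j(t)\}$. ∎

## References

Chen, Y., J. Goldsmith, and R. T. Ogden (2016). Variable selection in function-on-scalar regression. *Stat 5*, 88–101.

de Boor, C. (1978). *A Practical Guide to Splines*. Springer.

Demko, S., W. F. Moss, and P. W. Smith (1984). Decay rates for inverses of band matrices. *Mathematics of Computation 43*, 491–499.

Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association 96*, 1348–1360.

Fan, J. and J.-T. Zhang (2000). Two-step estimation of functional linear models with applications to longitudinal data. *Journal of the Royal Statistical Society: Series B 62*, 303–322.

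Fuller, W. A. (1987). *Measurement Error Models*. Wiley.

Huang, J., P. Breheny, and S. Ma (2012). A selective review of group selection in high-dimensional models. *Statistical Science 27*, 481–499.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *The Annals of Statistics 31*, 1600–1635.

Kallenberg, O. (2002). *Foundations of Modern Probability* (Second ed.). Springer.

Kim, Y., H. Choi, and H.-S. Oh (2008). Smoothly clipped absolute deviation on high dimensions. *Journal of the American Statistical Association 103*, 1665–1673.

Liang, H. and R. Li (2009). Variable selection for partially linear models with measurement errors. *Journal of the American Statistical Association 104*, 234–248.

Sun, Y. and G. Y. Yi (2026). Estimation and variable selection under the function-on-scalar linear model with covariate measurement error. *Statistica Sinica 36*, 525–543.

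Wang, L., G. Chen, and H. Li (2007). Group SCAD regression analysis for microarray time course gene expression data. *Bioinformatics 23*, 1486–1494.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics 38*, 894–942.

Zhang, C.-H. and T. Zhang (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science 27*, 576–593.

Zhou, S., X. Shen, and D. A. Wolfe (1998). Local asymptotics for regression splines and confidence regions. *The Annals of Statistics 26*, 1760–1782.
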